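# OPTIMAL POWER FOR HIGH-DIMENSIONAL LONGITUDINAL DATA BEYOND THE SEMIPARAMETRIC REGIME

Claude

*Autonomous unpublished manuscript*

We study how much power can be gained from the within-subject covariance when one coefficient of a longitudinal linear model is tested in the presence of an $s$-sparse nuisance vector of dimension $d\gg n$. The customary benchmark is the semiparametric information bound. We find where this bound stops being attainable, and what replaces it, under two conditions on the design. First, suppose that the decorrelation vectors of a working basis are sparse. At $s\log d\asymp\sqrt n$ the optimal information falls, by a factor that can be arbitrarily large, to exactly that of the quadratic decorrelated inference function. Past this point even a known covariance cannot be exploited outside the chosen basis. Second, suppose that the covariate of interest has an independent residual. Then there is no such fall. When $s\log(d/s)/n\to c<\infty$, the minimax information equals Shannon's distortion–rate function, at rate $c$, of a Gaussian vector determined by the within-subject covariances. One test, a quadratic inference function built from sequential quantile residuals, attains this bound for every $c$. It requires no knowledge of $s$ or of the error covariance, and no distributional form for the nuisance covariates or the errors.

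*Key words and phrases.* Efficiency bound, quadratic inference function, rate–distortion theory, working correlation.

## 1. Introduction

Measurements on the same subject are correlated, and weighting them properly makes tests more powerful. This is the purpose of generalized estimating equations (Liang and Zeger (1986)) and of quadratic inference functions (Qu, Lindsay and Li (2000)). In fixed dimension, the largest possible gain is described by the semiparametric bound of Chamberlain (1987).

Fang, Ning and Li (2020), henceforth FNL, carried this program to $d\gg n$. They decorrelate one quasi-score for each of $K$ basis matrices and combine the results into a quadratic decorrelated inference function (QDIF). Their estimator is asymptotically normal when the regression and decorrelation vectors have $o\{\sqrt n/(\log d\log n)\}$ nonzero entries. It is efficient if, in addition, the basis is correct and their projection condition (2.17) holds. Xia and Shojaie (2022) treated linear functionals. Zhou and Zhang (2026) attained oracle power with a learned covariance when $s=o(n^{1/3})$ and the nonzero nuisance coefficients are large enough. These works concern very sparse models and do not say what power is possible for larger $s$.

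More is known for independent observations. Cai and Guo (2017) showed that root-$n$ inference generally fails when $s\log d\gg\sqrt n$. Bradic, Fan and Zhu (2022) showed that a sparse row of the precision matrix restores the rate. For Gaussian designs, Javanmard and Montanari (2018) and Bellec and Zhang (2022) reach the classical bound in ranges where the nuisance is consistently estimable. When $s\log(d/s)$ is of order $n$ or more, minimax risks are known to grow exponentially (Verzelen (2012)). In proportional regimes the power of particular tests has been computed (Wang and Janson (2022), Celentano, Montanari and Wei (2023)). These results do not identify the efficiency bound once the classical one fails.

We identify it in two settings.

First, we work under the sparse decorrelation assumption of FNL. When $s\log d\ll\sqrt n$, QDIF can be far from optimal even with a correct basis. When $s\log d\gg\sqrt n$, no valid test improves on it, whether or not the basis is correct. Thus QDIF is exactly optimal in a range for which it was not designed.

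Second, we work under an independence form of the projection condition. Let $R$ be the covariance of the errors, let $D$ be that of the residual of the covariate of interest, and let $\lambda_1,\dots,\lambda_m$ be the eigenvalues of $R^{-1}D$. The semiparametric information is $\sum_j\lambda_j$. If $s\log(d/s)/n\to c$, we prove that the minimax information is

$$I_{\rm DR}(c)=\sum_{j=1}^m\min(\lambda_j,\nu),\qquad\text{where }\ \frac12\sum_{j=1}^m\log_+\frac{\lambda_j}{\nu}=c, \tag{1.1}$$

with $\nu=\max_j\lambda_j$ when $c=0$. This is the reverse water-filling formula for the distortion–rate function of a Gaussian vector with variances $\lambda_j$ (Cover and Thomas (2006), Section 10.3). The nuisance removes the most informative within-subject contrasts first.

Several ideas are borrowed. The first lower bound adapts the sparse mixtures of Cai and Guo (2017). It gives a minimax counterpart to the proposal of Young and Shah (2024) to optimize only over robust influence functions. The second lower bound uses soft covering (Wyner (1975)) for the codes of Joseph and Barron (2012); the closest work is the recovery threshold of Reeves, Xu and Zadik (2019). Our test draws its validity from the covariate model, as in Candès et al. (2018) and Shah and Bühlmann (2023). Its residuals are those of Rosenblatt (1952) and Dawid (1984). The power bound is a sample-path analogue of the entropy–information inequality of Stam (1959), proved by the triangular transport argument of Knothe (1957).

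The scope has two limits. We treat only the identity link. The test attaining (1.1) takes exponential time, so it shows what is statistically possible and is not a practical algorithm.

*Paper organization.* Section 2 treats sparse decorrelation and Section 3 the projection condition. Section 4 evaluates the bounds in examples. Section 5 contains the proofs.

*Notation.* We write $\|\cdot\|_q$ for the $\ell_q$ norm, $\|\cdot\|$ for the Euclidean or Frobenius norm, and $\mathbf I$ for an identity matrix. The standard normal distribution function, density and upper $\alpha$ quantile are $\Phi$, $\phi$ and $z_\alpha$. Mutual information and Kullback–Leibler divergence are MI and KL. Generic constants are denoted by $C$.

## 2. Inference under sparse decorrelation

For subjects $i=1,\dots,n$ we observe $Y_i\in\mathbb R^m$ and $X_i=(Z_i,U_i)$, with $Z_i\in\mathbb R^m$ and $U_i\in\mathbb R^{m\times d}$, such that

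$$Y_i=Z_i\theta+U_i\gamma+\epsilon_i. \tag{2.1}$$

The number of visits $m$ is fixed and $d\ge n$. We test $H_0:\theta=0$ against $\theta>0$ at level $\alpha\in(0,1/2)$. Power is evaluated at $\theta=h/\sqrt n$ for fixed $h>0$. The power corresponding to information $I$ is

$$\Pi(I)=\Phi(h\sqrt I-z_\alpha).$$

### 2.1. Two information numbers

In this section the subjects are i.i.d., $\mathbb E(\epsilon\mid X)=0$ and $\operatorname{Cov}(\epsilon\mid X)=V(X)$. The function $V$ may be known. Fix positive definite basis matrices $T_1,\dots,T_K$ and put

$$W_k=\{\mathbb E(U^TT_kU)\}^{-1}\mathbb E(U^TT_kZ),\qquad a_k=T_k(Z-UW_k).$$

Then $\mathbb E(U^Ta_k)=0$, and the decorrelated scores of FNL are $a_k^T\epsilon$. Let $g_k=\mathbb E(a_k^TZ)$ and $\mathbf C_{kl}=\mathbb E(a_k^TVa_l)$. The QDIF information and the semiparametric information are

$$I_Q=\mathbf g^T\mathbf C^{-1}\mathbf g,\qquad I_S=\min_w\mathbb E\{(Z-Uw)^TV^{-1}(Z-Uw)\}.$$

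The Cauchy–Schwarz inequality gives $I_Q\le I_S$.

**ASSUMPTION 2.1.** The vector $\operatorname{vec}(X)$, and $\epsilon$ conditionally on $X$, have sub-Gaussian norm at most $C_0$. The eigenvalues of $V(X)$, $\mathbb E(X^TX)$ and $\mathbf C$ are at least $1/C_0$. Moreover, $\|\gamma\|_0\le s$ and $\max_k\|W_k\|_0\le s'$.

For given $V$, denote this class of laws by $\mathcal P(s,s',C_0)$. We take $s\ge2$, $s'\ge1$ and $\log d=o(n)$. A test is *valid* if its largest rejection probability over the null laws of the class is at most $\alpha+o(1)$.

### 2.2. Two tests

Let $\widehat\gamma$ be the nuisance part of the working independence Lasso.

The first test uses the balancing program of Javanmard and Montanari (2014). Write $V_i=V(X_i)$ and choose $b_1,\dots,b_n\in\mathbb R^m$ to minimize $\sum_ib_i^TV_ib_i$ subject to

$$\sum_ib_i^TZ_i=n,\qquad\Big\|\sum_iU_i^Tb_i\Big\|_\infty\le C_1\sqrt{n\log d},\qquad\max_i\|b_i\|\le\log n,$$

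where $C_1$ is a large constant. Reject if the program is feasible and

$$\sum_ib_i^T(Y_i-U_i\widehat\gamma)>z_\alpha\Big(\sum_ib_i^TV_ib_i\Big)^{1/2}. \tag{2.2}$$

The second test is the score form of QDIF with cross-fitting (Chernozhukov et al. (2018)). It does not use $V$. Split the subjects into halves. For subject $i$, compute $\widehat\gamma$ and the $T_k$-weighted Lasso $\widehat W_k$ from the other half, and put

$$\widehat a_{ik}=T_k(Z_i-U_i\widehat W_k),\qquad\widehat S_{ik}=\widehat a_{ik}^T(Y_i-U_i\widehat\gamma).$$

Let $\bar S$, $\widehat{\mathbf C}$ and $\widehat g_k$ be the averages of $\widehat S_i$, $\widehat S_i\widehat S_i^T$ and $\widehat a_{ik}^TZ_i$. Reject if

$$\sqrt n\,\widehat{\mathbf g}^T\widehat{\mathbf C}^{-1}\bar S>z_\alpha(\widehat{\mathbf g}^T\widehat{\mathbf C}^{-1}\widehat{\mathbf g})^{1/2}. \tag{2.3}$$

All Lasso penalties are large constant multiples of $\sqrt{\log d/n}$.

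### 2.3. Theoretical properties

The attainable powers follow from standard arguments.

**THEOREM 2.2.** *The following hold uniformly over $\mathcal P(s,s',C_0)$.*

(i) *If $s\log d=o(\sqrt n)$, the test (2.2) is valid and has power at least $\Pi(I_S)-o(1)$.*

(ii) *If $ss'(\log d)^2=o(n)$, the test (2.3) is valid and has power $\Pi(I_Q)+o(1)$.*

The main result of this section is that (ii) cannot be improved. Call a law a *benchmark* if:

- it belongs to $\mathcal P(s/2,s',C_0/2)$ and its errors are conditionally Gaussian;
- at least half of the columns of $U$ are i.i.d. $N(0,A)$ for a fixed positive definite $A$, are independent of the other covariates, and do not enter $V$.

The law of the other covariates is otherwise arbitrary.

**THEOREM 2.3.** *Suppose that $d\ge n^{1+a}$ for some $a>0$ and that $s\log d/\sqrt n\to\infty$. Any test that is valid over $\mathcal P(s,s',C_0)$ has power at most $\Pi(I_Q)+o(1)$ along every sequence of benchmark laws. This holds even if $V$ is known.*

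The bound applies at each benchmark law, including those with $\gamma=0$. It is the need to remain valid for less sparse nuisance vectors that costs power. With $K=1$ and $T_1=\mathbf I$, the theorem says that working independence is optimal, however strong the correlation. With $m=K=1$, it says that known heteroskedasticity cannot be exploited. In the range common to Theorems 2.2(ii) and 2.3, the usable information is exactly that carried by the scores whose decorrelation vectors were assumed sparse.

## 3. Inference under the projection condition

Theorem 2.3 shows that further gains require more structure in the design. We now impose the following.

**ASSUMPTION 3.1.** We have $Z_i=U_iw+\delta_i$. The $\delta_i$ are i.i.d. from a fixed sub-Gaussian law with mean zero and covariance $D\ne0$, and are independent of $(U_i,\epsilon_i)_{i\le n}$.

This strengthens condition (2.17) of FNL, which asks only that $\mathbb E(\delta_i\mid U_i)=0$. It covers centered randomized exposures, and Gaussian designs with separable covariance that are independent of the errors. The matrix $D$ may be singular, as it is for a time-invariant exposure.

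**ASSUMPTION 3.2.** Either $w$ is known and $\widehat w=w$, or the following hold: $(\log d)(\log n)^2=o(n)$, $\max_{j,l}n^{-1}\sum_iU_{ijl}^2=O_P(1)$, and there is an estimator with $\|\widehat w-w\|_1\sqrt{\log d}\,\log n=o_P(1)$.

Under a restricted eigenvalue condition, the Lasso meets the last requirement if $\|w\|_0\log d\log n=o(\sqrt n)$. This is the condition that FNL place on the decorrelation vectors.

### 3.1. A quadratic inference function of sequential residuals

When $s\log(d/s)\asymp n$, a consistent initial estimator of $\gamma$ need not exist. We replace it by a predictive distribution.

Define a finitely supported prior $\pi$ on arrays $f=(f_1,\dots,f_n)\in\mathbb R^{nm}$ as follows. Draw $k$ and $\ell$ uniformly from $\{1,\dots,n\}$, and draw $k$ of the $d$ covariates uniformly. In the span of their stacked columns, fix a $(\sqrt n/\ell)$-net of the ball of radius $\ell\sqrt n$, with at most $(3\ell^2)^k$ points. Draw $f$ uniformly from this net.

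Let $L=\max(3,\lceil\log\log n\rceil)$. Let $\mathcal B$ be the set of all $r\times m$ matrices, $1\le r\le m$, with entries in $\{j/L:j\in\mathbb Z,\ |j|\le L^2\}$. These play the role of basis matrices. Generate independent $\xi_i\sim N(0,\mathbf I_m)$, the rows of a matrix $\Xi$, and put $\widetilde Y_i=Y_i+\xi_i/L$.

*Step 1: Residuals.* For $B\in\mathcal B$, put $x_i=B\widetilde Y_i$. Consider the working law under which $f\sim\pi$ and, given $f$, the $x_i$ are independent $N(Bf_i,\mathbf I_r)$. Order the coordinates $x_{ij}$ lexicographically. Let $F_{ij}$ be the working conditional distribution function of $x_{ij}$ given its predecessors, evaluated at the data. Set

$$\psi^B_{ij}=\Phi^{-1}\{1/L+(1-2/L)F_{ij}\}. \tag{3.1}$$

Let $\Psi$ be the matrix whose $i$th row lists $\psi_{ij}^B$ for all $B$ and $j$.

*Step 2: Decorrelation.* Start with the projection $P=0$ on $\mathbb R^n$. If $w$ is known, leave it so. Otherwise form a dictionary from the $n$ coordinate vectors and the nonzero vectors $(U_{ijl})_{i\le n}$, scaled to unit length. While some dictionary element $u$ satisfies

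$$\|u^T(\mathbf I-P)\Psi\|>t_n:=\sqrt{\log d\,\log n},$$

add the first such $u$ to the range of the orthogonal projection $P$. Put $\widetilde\Psi=(\mathbf I-P)\Psi$, with rows $\widetilde\psi_i^T$.

*Step 3: Combination.* Put

$$\widehat G=\frac Ln\widetilde\Psi^T\Xi,\qquad\widehat\Sigma=\frac1n\widetilde\Psi^T\widetilde\Psi+\frac1L\mathbf I,\qquad v_i=\widehat G^T\widehat\Sigma^{-1}\widetilde\psi_i.$$

Here $\widehat G$ estimates the slope of the residuals through the added noise, as in denoising score matching (Vincent (2011)). With $\widehat\delta_i=Z_i-U_i\widehat w$ and $\widehat D=n^{-1}\sum_i\widehat\delta_i\widehat\delta_i^T$, reject if

$$\sum_i\widehat\delta_i^Tv_i>z_\alpha\Big(\sum_iv_i^T\widehat Dv_i+\frac nL\Big)^{1/2}. \tag{3.2}$$

### 3.2. Theoretical properties

The next assumption is needed only for power.

**ASSUMPTION 3.3.** We have $\|\gamma\|_0\le s$ with $1\le s=o(n)$ and $\limsup s\log(d/s)/n\le c<\infty$. Also $n^{-1}\sum_i(\|U_i\gamma\|^2+\|Z_i\|^2)=O_P(1)$. For a fixed positive definite $R$,

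$$n^{-1}\sum_i\epsilon_i\epsilon_i^T\preceq R+o_P(1)\mathbf I.$$

The errors may be heteroskedastic, dependent across subjects, or nonrandom. In particular, they may absorb misspecification of the nuisance regression.

**THEOREM 3.4.** *Under Assumptions 3.1 and 3.2, the test (3.2) has level at most $\alpha+o(1)$, whatever $\gamma$ and the errors are. If Assumption 3.3 also holds, its power is at least $\Pi\{I_{\rm DR}(c)\}-o(1)$.*

The test uses none of $s$, $c$, $R$ and $D$. The converse holds even when all of them are known.

**THEOREM 3.5.** *Let $d/s\to\infty$ and $s\log(d/s)/n\to c<\infty$. Let $M\succeq0$ satisfy $\det(\mathbf I+R^{-1}M)\le e^{2c}$. Suppose that $Z_i\sim N(0,D)$, $\epsilon_i\sim N(0,R)$ and the columns of $U_i$ are $N(0,M)$, all independent. If a test has level at most $\alpha+o(1)$ uniformly over $\{\gamma:\|\gamma\|_0\le s,\ \|\gamma\|\le1\}$, then its smallest power over this set is at most*

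$$\Pi\big(\operatorname{tr}\{(R+M)^{-1}D\}\big)+o(1).$$

*For the matrix $M_c$ of Lemma 5.2, this equals $\Pi\{I_{\rm DR}(c)\}+o(1)$.*

Together, the theorems show that $I_{\rm DR}(c)$ is the exact minimax information over designs and sparse nuisance vectors. For a design that is not least favorable, more may be attainable.

Since $I_{\rm DR}(0)=\operatorname{tr}(R^{-1}D)$ and $I_{\rm DR}$ is strictly decreasing, the semiparametric bound is uniformly attainable exactly when $c=0$. In this model the condition $s\log d\log n=o(\sqrt n)$ of FNL is therefore replaced by the sharp condition $s\log(d/s)=o(n)$. Since $I_{\rm DR}(c)>0$, root-$n$ alternatives remain detectable for every finite $c$.

## 4. Numerical illustrations

The numbers below are evaluations of the formulas, not simulations.

### 4.1. The loss at the first threshold

Let $m=2$, $T_1=\mathbf I$ and $T_2=\mathbf I+\mathbf 1\mathbf 1^T$. Let $V$ be the correlation matrix with off-diagonal entry $\varrho$, so that the basis is correct. Let the columns of $U$ and the vector $\delta$ be independent $N(0,\mathbf I_2)$. Put $Z=\delta+\bar u\mathbf 1$, where $\bar u$ is the subject's average of the first covariate. The only nonzero entries of $W_1$ and $W_2$ are $1/2$ and $3/4$. Hence $\mathbf g=(5/2,\,19/4)^T$,

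$$\mathbf C=\frac{1+\varrho}{16}\begin{pmatrix}20&54\\54&153\end{pmatrix}+\frac{1-\varrho}{16}\begin{pmatrix}20&22\\22&25\end{pmatrix},\qquad I_S=\frac2{1-\varrho^2}+\frac12.$$

| $\varrho$ | 0 | 0.5 | 0.9 | 0.99 |
|---|---|---|---|---|
| $I_S$ | 2.50 | 3.17 | 11.03 | 101.00 |
| $I_Q$ | 2.50 | 3.03 | 5.28 | 6.73 |

As $\varrho\to1$, $I_Q\to125/18$ while $I_S\to\infty$. The loss at $s\log d\asymp\sqrt n$ is thus unbounded.

### 4.2. Water-filling

Take $m=3$ and equal correlation $0.5$, as in the simulations of FNL, and let $D=\mathbf I$. Then $\lambda=(2,2,1/2)$ and

$$I_{\rm DR}(c)=\begin{cases}4e^{-c}+1/2,&c\le\log4,\\ 3(2e^{-2c})^{1/3},&c\ge\log4.\end{cases}$$

In the least favorable experiment, the efficient working covariance is $R+M_c$ rather than $R$. For $c\ge\log4$ it is a multiple of the identity.

The formula also distinguishes randomization schemes that classical theory regards as equivalent. If $R=\mathbf I$, randomizing at every visit ($D=\mathbf I$) and once per subject ($D=\mathbf 1\mathbf 1^T$) both give semiparametric information $m$. Their minimax informations are $me^{-2c/m}$ and $me^{-2c}$, respectively.

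## 5. Technical lemmas and proofs

### 5.1. Technical lemmas

**LEMMA 5.1.** *For a unit vector $v$, let $\Lambda_v$ be the density of $N(\mu v,\mathbf I-bvv^T)$ with respect to $N(0,\mathbf I)$, where $0\le b\le1/2$. If $t=v^Tv'\in[0,1]$, then under $N(0,\mathbf I)$,*

$$\mathbb E(\Lambda_v\Lambda_{v'})=(1-b^2t^2)^{-1/2}\exp\{t\mu^2/(1+bt)\}\le\exp\{t(\mu^2+b^2)\}.$$

**PROOF.** For $t<1$, the expectation equals $\mathbb EK_t(x,x')$, where $x,x'$ are independent $N(\mu,1-b)$ and $K_t$ is the ratio of the standard bivariate normal densities with correlations $t$ and $0$. Explicitly,

$$K_t(x,x')=(1-t^2)^{-1/2}\exp\Big\{\frac{t(x+x')^2}{4(1+t)}-\frac{t(x-x')^2}{4(1-t)}\Big\}.$$

Integrating over the independent normal variables $x+x'$ and $x-x'$ gives the identity. The case $t=1$ follows by continuity. The inequality uses $-\log(1-y)\le2y$ on $[0,1/4]$. □

Fix an invertible $\Gamma$ with $\Gamma R\Gamma^T=\mathbf I$ and $\Gamma D\Gamma^T=\operatorname{diag}(\lambda_j)$.

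**LEMMA 5.2.** *We have*

$$I_{\rm DR}(c)=\min\Big\{\sum_j\lambda_jy_j:\ 0<y_j\le1,\ \prod_jy_j\ge e^{-2c}\Big\}.$$

*The matrix $M_c=\Gamma^{-1}\operatorname{diag}\{(\lambda_j/\nu-1)_+\}\Gamma^{-T}$ satisfies $\det(\mathbf I+R^{-1}M_c)=e^{2c}$ and $\operatorname{tr}\{(R+M_c)^{-1}D\}=I_{\rm DR}(c)$.*

**PROOF.** On $(0,1]$, the function $\lambda_jy-\nu\log y$ is minimized at $y_j^*=\min(1,\nu/\lambda_j)$, and $\prod_jy_j^*=e^{-2c}$. Summing over $j$ proves the first claim. The second follows from $\Gamma(R+M_c)\Gamma^T=\operatorname{diag}(1/y_j^*)$. □

The *$(k,q)$ prior* takes $k$ disjoint groups of $q$ coordinates and picks one coordinate uniformly from each. It gives these the value $k^{-1/2}$ and sets all others to zero.

**LEMMA 5.3.** *Let $\gamma$ follow the $(s,q)$ prior, let the columns of the $U_i$ be $N(0,M)$, and let $Y_i=U_i\gamma+\epsilon_i$ with $\epsilon_i\sim N(0,R')$, all independent. If $(n/2)\log\det(\mathbf I+R'^{-1}M)\le s\log q$, then the full samples satisfy*

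$$\mathrm{MI}(U;Y)\le s+\sqrt{mns}.$$

**PROOF.** The marginal density $p_0$ of $Y$ is that of $N(0,R'+M)^{\otimes n}$, and

$$\mathrm{MI}(U;Y)=\mathbb E\log\Big\{q^{-s}\sum_{\gamma'}p(Y\mid U\gamma')/p_0(Y)\Big\}.$$

By symmetry, fix $\gamma$. For a set $S$ of groups, let $p_S$ be the conditional density of $Y$ given the columns that $\gamma$ selects in $S$. It is Gaussian with covariance $R'+(1-|S|/s)M$ per subject.

If $\gamma'$ agrees with $\gamma$ exactly on $S$, averaging $p(Y\mid U\gamma')$ over the columns not selected by $\gamma$ gives $p_S(Y)$. There are at most $q^{s-|S|}$ such $\gamma'$. Jensen's inequality therefore yields

$$\mathrm{MI}(U;Y)\le s\log2+\mathbb E\max_S\{\log(p_S/p_0)(Y)-|S|\log q\}.$$

Now

$$\log(p_S/p_0)(Y)=\frac n2\log\frac{\det(R'+M)}{\det\{R'+(1-|S|/s)M\}}+\frac{\chi_0-\chi_S}2,$$

where $\chi_0$ and $\chi_S$ are each $\chi^2_{mn}$. By concavity of $\log\det$ and the hypothesis, the first term is at most $|S|\log q$. Since $\mathbb Ee^{u(mn-\chi_S)}\le e^{mnu^2}$ for $u>0$, we have $\mathbb E\max_S(mn-\chi_S)\le2\sqrt{mns\log2}$. The claim follows. □

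For the test (3.2), call a quantity *negligible* if it is $O_P\{L^C(\log n)^{-1/2}\}$ for some $C$. A negligible quantity is $o_P(1)$ and stays negligible when multiplied by a power of $L$. All conditioning includes $(U_i,\epsilon_i)_{i\le n}$. The matrix $\Psi$ has at most $L^C$ columns and entries bounded by $\sqrt{2\log L}$. Hence $\|\Psi\|^2\le nL^C$, $\|\widehat G\|=O_P(L^C)$ and $\|\widehat\Sigma^{-1}\|\le L^C$.

The next lemma is the core of Theorem 3.4.

**LEMMA 5.4.** *Let $\widehat J=\widehat G^T\widehat\Sigma^{-1}\widehat G$. Under Assumptions 3.1–3.3 with $\theta=h/\sqrt n$,*

$$\operatorname{tr}(D\widehat J)\ge I_{\rm DR}(c)-o_P(1).$$

**PROOF.** Fix a nonempty $S\subset\{1,\dots,m\}$ and let $r=|S|$. For large $n$, choose $B\in\mathcal B$ within $1/L$, entrywise, of the rows of $\Gamma$ indexed by $S$. Then $\operatorname{tr}(BRB^T)\to r$. Write $\psi_i=(\psi^B_{ij})_{j\le r}$ and

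$$\Sigma_B=n^{-1}\sum_i\psi_i\psi_i^T+\mathbf I/L.$$

*(a) The working likelihood is large.* Take $k=s$ and $\ell=\lceil n/s\rceil$ in the definition of $\pi$. With probability tending to one, some $f^*$ satisfies $n^{-1}\sum_i\|f_i^*-U_i\gamma\|^2\le\ell^{-2}$ and

$$-\log\pi(f^*)\le2\log n+s\log(ed/s)+s\log(3\ell^2)\le nc+o(n).$$

The vectors $\widetilde Y_i-f_i^*-\epsilon_i$ have mean square $o_P(1)$. Therefore $n^{-1}\sum_i\|x_i-Bf_i^*\|^2\le r+o_P(1)$.

Let $p_{ij}$ be the conditional density corresponding to $F_{ij}$. The product of all $p_{ij}$ is the working mixture density, which is at least its $f^*$ term. Thus

$$\frac1n\sum_{i,j}\log p_{ij}\ge-c+r\log\phi(0)-\frac r2-o_P(1). \tag{5.1}$$

*(b) The residuals are steep.* Given the earlier subjects, $\psi_i$ is a smooth function of $x_i$. Its derivatives are bounded, since the mixture is finite and (3.1) is truncated. Its Jacobian $\mathcal K_i$ is lower triangular, with diagonal entries

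$$\kappa_{ij}=(1-2/L)\,p_{ij}/\phi(\psi_{ij}).$$

These lie in $(0,L]$, because $p_{ij}\le\phi(0)$ and $\phi(\psi_{ij})\ge\phi(0)/L$. Let $\bar\kappa_j=n^{-1}\sum_i\kappa_{ij}$. Jensen's inequality, (5.1) and the bound $\log\det\Sigma_B\le\operatorname{tr}\Sigma_B-r$ give

$$\begin{aligned}2\sum_j\log\bar\kappa_j&\ge\frac2n\sum_{i,j}\log\kappa_{ij}\ge-2c+\frac1n\sum_i\|\psi_i\|^2-r-o_P(1)\\&\ge-2c+\log\det\Sigma_B-o_P(1).\end{aligned} \tag{5.2}$$

*(c) The slopes survive decorrelation.* Each pass of Step 2 lowers $\|(\mathbf I-P)\Psi\|^2$ by at least $t_n^2$, so $\operatorname{rank}P\le nL^C/t_n^2$. There are at most $(md+n)^k$ sets of $k$ dictionary elements. A chi-squared tail bound and a union bound over all $k$ show that $\|P\Xi\|^2\le C\operatorname{rank}(P)\log d$ with probability tending to one. Hence $L\Psi^TP\Xi/n$ is negligible.

Let $\mathbb E_i$ denote expectation given all the $\delta$'s and $\xi_1,\dots,\xi_{i-1}$. Gaussian integration by parts gives

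$$\mathbb E_i(L\psi_i\xi_i^T)=\mathbb E_i(\mathcal K_i)B.$$

The variables $L\psi_i\xi_i^T-\mathbb E_i(L\psi_i\xi_i^T)$ and $\kappa_{ij}-\mathbb E_i\kappa_{ij}$ are martingale differences with second moments at most $L^C$. Their averages are therefore negligible. It follows that the rows of $\widehat G$ belonging to $B$ satisfy

$$\widehat G_B=HB+\text{negligible},$$

where $H$ is lower triangular with diagonal $(\bar\kappa_j)$.

*(d) Water-filling.* We have $x^T\widehat Jx=\max_y(2y^T\widehat Gx-y^T\widehat\Sigma y)$. Restrict $y$ to the block of $B$. The corresponding block of $\widehat\Sigma$ is at most $\Sigma_B$, so

$$\widehat J\succeq\widehat G_B^T\Sigma_B^{-1}\widehat G_B=B^TH^T\Sigma_B^{-1}HB+\text{negligible}.$$

Put $\bar J=\Gamma^{-T}\widehat J\Gamma^{-1}$. Let $Q$ consist of the columns of $B\Gamma^{-1}$ indexed by $S$, so that $Q\to\mathbf I_r$. For some positive $\varepsilon_n=o_P(1)$,

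$$\bar J_{SS}+\varepsilon_n\mathbf I\succeq Q^TH^T\Sigma_B^{-1}HQ.$$

By (5.2), the determinant on the right is at least $e^{-2c-o_P(1)}$. Hadamard's inequality then gives, after enlarging $\varepsilon_n$,

$$\prod_{j\in S}(\bar J_{jj}+\varepsilon_n)\ge e^{-2(c+\varepsilon_n)}.$$

Since $m$ is fixed, this holds for all $S$ simultaneously. Put $y_j=\min(1,\bar J_{jj}+\varepsilon_n)$. Taking $S=\{j:y_j<1\}$ shows that $\prod_jy_j\ge e^{-2(c+\varepsilon_n)}$. By Lemma 5.2,

$$\operatorname{tr}(D\widehat J)=\sum_j\lambda_j\bar J_{jj}\ge I_{\rm DR}(c+\varepsilon_n)-\varepsilon_n\sum_j\lambda_j.$$

The function $I_{\rm DR}$ is continuous, which completes the proof. □

### 5.2. Proof of main results

We use the following consequence of the Neyman–Pearson lemma twice. Suppose that two sequences of laws share a design and differ by a Gaussian mean shift of squared Mahalanobis length $h^2I+o_P(1)$. Then a test of level $\alpha+o(1)$ under one has power at most $\Pi(I)+o(1)$ under the other.

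**PROOF OF THEOREM 2.2.** We use the standard Lasso bound. Suppose that the design and residual are sub-Gaussian, the population Gram matrix has eigenvalues bounded below, and the population least squares solution is $k$-sparse with $k\log d=o(n)$. Then the $\ell_q$ error is $O_P(k^{1/q}\sqrt{\log d/n})$ for $q=1,2$. See Bickel, Ritov and Tsybakov (2009), and Loh and Wainwright (2012) for the concentration bounds, which apply to each visit. It suffices to argue along an arbitrary sequence of laws with $\theta=h/\sqrt n$, $h\ge0$.

(i) Let $w^*$ attain $I_S$ and put $b_i^0=V_i^{-1}(Z_i-U_iw^*)$. These vectors are sub-Gaussian, with $\mathbb E(U^Tb^0)=0$ and

$$\mathbb E(Z^Tb^0)=\mathbb E(b^{0T}Vb^0)=I_S\asymp1.$$

By Bernstein's inequality, a multiple of $(b_i^0)$ is feasible with probability tending to one. Hence $\sum_ib_i^TV_ib_i\le n\{1/I_S+o_P(1)\}$. The first constraint and the Cauchy–Schwarz inequality bound the same sum below by $n/C$, with probability tending to one.

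The left side of (2.2) equals $h\sqrt n+\sum_ib_i^T\epsilon_i+O_P(s\log d)$. Lyapunov's theorem, applied conditionally on the covariates, proves (i).

(ii) Given the training half, $\widehat S_{ik}-a_{ik}^T\epsilon_i$ has second moment $o_P(1)$. Since $\mathbb E(U^Ta_k)=0$, its mean is

$$\theta g_k+O\{\|\widehat W_k-W_k\|(\theta+\|\widehat\gamma-\gamma\|)\}=\theta g_k+o_P(n^{-1/2}).$$

Hence $\sqrt n\bar S_k=n^{-1/2}\sum_ia_{ik}^T\epsilon_i+hg_k+o_P(1)$. Moreover, $\widehat{\mathbf g}$ and $\widehat{\mathbf C}$ are consistent, and each $g_k$ is bounded away from zero. The central limit theorem proves (ii). □

**PROOF OF THEOREM 2.3.** Fix a benchmark law with $\theta=h/\sqrt n$. Write $G$ for its Gaussian columns and $X^0$ for the other covariates. Each $W_k$ vanishes on $G$, so each $a_k$ is a function of $X^0$. Put

$$a^*=\sum_k(\mathbf C^{-1}\mathbf g)_ka_k,\qquad\zeta=Z-Va^*.$$

Then $\zeta$ has bounded sub-Gaussian norm, and

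$$\mathbb E(a_k^T\zeta)=0\quad\text{for all }k,\qquad\mathbb E(a^{*T}Va^*)=I_Q. \tag{5.3}$$

Let $e=Y-U\gamma$, with $\gamma$ the benchmark value. Under the benchmark, $e\mid X\sim N(\theta Z,V)$. We construct null laws whose mixture imitates $e\mid X\sim N(\theta\zeta,V)$.

*Construction.* Let $p=\min(\lfloor s/2\rfloor,\lfloor\sqrt n\rfloor)$, and define $\rho>0$ by $\rho^{-4}=\sqrt n\,p\log d$. Then

$$n\rho^4\to0,\qquad\rho^{-2}=o(p\log d),\qquad\theta/\rho\to0.$$

Draw $v$ from the $(p,q)$ prior on the coordinates of $G$, with $q=\lfloor d/(2p)\rfloor$. Define $P_v$ as follows. Draw $(X^0,G',\epsilon)$ from the benchmark and use

$$G=G'+(\theta/\rho)\zeta v^T$$

as the corresponding columns of $U$. Then set $Y=U(\gamma+\rho v)+\epsilon$.

Under $P_v$, the coefficient of $Z$ is zero, the nuisance is $s$-sparse, and the error covariance is $V$. By (5.3), $\mathbb E(U^Ta_k)=0$ still holds, so every $W_k$, and hence $\mathbf C$, is unchanged. The other constants in Assumption 2.1 change by $o(1)$. Thus $P_v$ is a null law of $\mathcal P(s,s',C_0)$ for large $n$.

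*The mixture.* Let $Q$ be the law with the benchmark design and $e\mid X\sim N(\theta\zeta,V_\rho)$, where $V_\rho=V+\rho^2A$. Under $P_v$ we have $e=\theta\zeta+\rho G'v+\epsilon$, so $(X^0,e)$ has the same law as under $Q$. Given $(X^0,e)$, the two laws differ only in $Gv$. Under $P_v$ this vector is Gaussian with covariance $A-\rho^2AV_\rho^{-1}A$ and mean

$$\mu=(\theta/\rho)\zeta+\rho AV_\rho^{-1}(e-\theta\zeta).$$

For each subject, whiten by $A^{-1/2}$, diagonalize the covariance, and apply Lemma 5.1 to each of the $m$ rows, with $b=O(\rho^2)$. Conditionally on all $(X_i^0,e_i)$, the chi-squared divergence of $\mathbb E_vP_v^{\otimes n}$ from $Q^{\otimes n}$ satisfies

$$1+\chi^2\le\mathbb E_{v,v'}\exp(\Delta\,v^Tv'),\qquad\Delta=\sum_i\mu_i^TA^{-1}\mu_i+Cn\rho^4=O_P(\rho^{-2}).$$

The variable $p\,v^Tv'$ is binomial with parameters $p$ and $1/q$. Hence

$$1+\chi^2\le\exp(pe^{\Delta/p}/q).$$

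Here $\Delta/p=o_P(\log d)$ and $p/q\le4n/d\le4d^{-a/(1+a)}$. So $\chi^2\to0$ in probability, and the total variation distance between the mixture and $Q^{\otimes n}$ tends to zero.

*Conclusion.* Replacing $V_\rho$ by $V$ in $Q$ costs a KL divergence of $O(n\rho^4)=o(1)$. A valid test therefore has level at most $\alpha+o(1)$ when $e\mid X\sim N(\theta\zeta,V)$. The benchmark differs from this law by the mean shift $\theta Va^*$. By (5.3), its squared Mahalanobis length is $h^2I_Q+o_P(1)$. The Neyman–Pearson bound completes the proof. □

**PROOF OF THEOREM 3.4.** Let $\theta=h/\sqrt n$ with $h\ge0$. Put $\tau=L\theta$ and $e_i=\xi_i+\tau\delta_i$. Since

$$\widetilde Y_i=U_i(\gamma+\theta w)+\epsilon_i+e_i/L,$$

the matrix $\widetilde\Psi$ is a function of $e=(e_i)_{i\le n}$. Define $G^\circ$, $J^\circ$ and $v_i^\circ$ by replacing $\xi_i$ with $e_i$ in the factor $\Xi$ of $\widehat G$. Then $\widehat G-G^\circ$ and $\widehat J-J^\circ$ are negligible. Put

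$$x=\operatorname{tr}(DJ^\circ),\qquad\sigma^2=\frac1n\sum_iv_i^{\circ T}Dv_i^\circ,\qquad N=\frac1{\sqrt n}\sum_i\delta_i^Tv_i^\circ.$$

Because $\widetilde\Psi^T\widetilde\Psi/n\preceq\widehat\Sigma$, we have $\sigma^2\le x$.

Given $e$, the $\delta_i$ are independent. Their laws are the original law reweighted by $\exp(\tau\delta^Te_i-\tau^2\|\delta\|^2/2)$. With probability tending to one, $\max_i\|e_i\|\le\log n$. On this event a Taylor expansion gives, uniformly in $i$,

$$\mathbb E(\delta_i\mid e)=\tau De_i+O(\tau^2\log^2n),\qquad\operatorname{Cov}(\delta_i\mid e)=D+O(\tau\log n),$$

and the conditional third absolute moments are bounded. In particular, $n^{-1/2}\sum_i\delta_i\widetilde\psi_i^T=O_P(L^C)$.

The stopping rule of Step 2 and Assumption 3.2 show that

$$\Big\|\frac1{\sqrt n}\sum_i(\widehat\delta_i-\delta_i)\widetilde\psi_i^T\Big\|=O_P(t_n\|\widehat w-w\|_1)$$

is negligible, as is $\widehat D-D$. So the test rejects exactly when

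$$N>z_\alpha(\sigma^2+1/L)^{1/2}+\text{negligible}. \tag{5.4}$$

Since $\sum_iv_i^\circ e_i^T=nJ^\circ/L$, the conditional mean and variance of $N$ are $hx$ and $\sigma^2$, up to negligible terms. Also $\max_i\|v_i^\circ\|/\sqrt n$ is negligible. Indeed, $\|\widetilde\psi_i\|\le t_n$ when Step 2 is carried out, because the dictionary contains the coordinate vectors, and $\|\widetilde\psi_i\|\le L^C$ otherwise.

On $\{\sigma>1/L\}$, the Berry–Esseen theorem shows that the conditional rejection probability is

$$\Phi\Big\{\frac{hx-z_\alpha(\sigma^2+1/L)^{1/2}}\sigma\Big\}+o_P(1). \tag{5.5}$$

On $\{\sigma\le1/L\}$, Chebyshev's inequality gives $N=hx+O_P(1/L)$, while the threshold in (5.4) is of exact order $L^{-1/2}$.

If $h=0$, then (5.5) is at most $\alpha+o_P(1)$, and rejection on the second event has vanishing probability. This proves the claim on the level.

If $h>0$, Lemma 5.4 gives $x\ge I_{\rm DR}(c)-o_P(1)$, and $I_{\rm DR}(c)>0$. Acceptance on the second event then has vanishing probability. On the first event, use $(\sigma^2+1/L)^{1/2}\le\sigma+L^{-1/2}$ and $\sigma\le\sqrt x$. The argument of $\Phi$ in (5.5) is then at least $h\sqrt x-z_\alpha-o_P(1)$. This proves the claim on the power. □

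**PROOF OF THEOREM 3.5.** For $M=0$ the result is the Neyman–Pearson bound. Otherwise, shrinking $\gamma$ by a constant factor replaces $M$ by $(1-\varepsilon)M$. By continuity, we may therefore assume $\det(\mathbf I+R^{-1}M)<e^{2c}$. Note that $s=o(n)$.

Give $\gamma$ the $(s,\lfloor d/s\rfloor)$ prior. Let $P_\theta$ be the resulting law of the whole sample $(U,Z,Y)$. Put $t=\theta^2=h^2/n$ and $I=\operatorname{tr}\{(R+M)^{-1}D\}$. We show that $U$ is asymptotically useless for testing $P_0$ against $P_\theta$.

Fix $u>0$ so small that $R-uD$ is positive definite and $\det\{\mathbf I+(R-uD)^{-1}M\}<e^{2c}$. Let $k=\lfloor u/t\rfloor$. For $-1\le l\le k$, let $Y^{(l)}$ be $U\gamma$ plus independent Gaussian errors with covariance $R-ltD$. Let $H_l$ be its conditional differential entropy given $U$. Then, for $0\le l\le k$,

$$H_{l-1}-H_l=\mathrm{MI}(Z;Y^{(l)}+\theta Z\mid U).$$

By data processing, this is nondecreasing in $l$. Under $P_\theta$ we thus have

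$$\mathrm{MI}(Z;Y\mid U)\le\frac{H_0-H_k}k\le\frac1k\Big\{\frac n2\log\frac{\det(R+M)}{\det(R+M-uD)}+\mathrm{MI}(U;Y^{(k)})\Big\}.$$

The second inequality bounds $H_0$ by the unconditional Gaussian entropy. By Lemma 5.3, $\mathrm{MI}(U;Y^{(k)})=o(n)$. Also $n/k\to h^2/u$. Letting $n\to\infty$ and then $u\to0$ gives

$$\limsup_n\mathrm{MI}(Z;Y\mid U)\le h^2I/2.$$

Under $P_0$, $Z$ is independent of $(U,Y)$. By convexity, the KL divergence between the two laws of $(U,Y)$ is at most $n\,\mathrm{KL}\{N(0,R+tD)\,\|\,N(0,R)\}=O(nt^2)$. The chain rule gives

$$\mathrm{KL}(P_\theta\|P_0)\le h^2I/2+o(1).$$

Let $Q_\theta$ be the marginal law of $(Z,Y)$. It is a Gaussian regression of $Y$ on $Z$ with error covariance $R+M$, so $\mathrm{KL}(Q_\theta\|Q_0)=h^2I/2$ exactly. Let $\widetilde P_\theta$ draw $(Z,Y)$ from $Q_\theta$ and then draw $U$ from its conditional law under $P_0$. By the chain rule,

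$$\mathrm{KL}(P_\theta\|\widetilde P_\theta)=\mathrm{KL}(P_\theta\|P_0)-\mathrm{KL}(Q_\theta\|Q_0)\to0.$$

By Pinsker's inequality, every test has the same power under $P_\theta$ and $\widetilde P_\theta$, up to $o(1)$. Finally, $d\widetilde P_\theta/dP_0=dQ_\theta/dQ_0$, so the Neyman–Pearson bound limits this power to $\Pi(I)+o(1)$. The smallest power is at most the prior average. Lemma 5.2 gives the last assertion. □
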